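# The Force Required for Sparse Inhibition of Andronov-Hopf Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how hard a few nodes must be pushed to stop a network of rhythmic Dynamic Movement Primitives (DMPs). The setting is $N$ identical Andronov-Hopf oscillators with symmetric scalar diffusive gains that satisfy the contraction condition for synchronization with a fixed margin. One static scalar equation gives both a lower bound against all controllers and a constant input that makes the network contracting. The two bounds agree up to constant factors in force and coupling. On bounded-degree expanders with uniform gain $k$, one node can stop the network with force $O(N)$ exactly when $k=\Omega(N^{2/3})$. For smaller gains, the least force is doubly exponential in an explicit graph radius. On periodic lattices with gain a large fixed multiple of the synchronization threshold, the least force at one node is linear in $N$ in dimensions one and two, and doubly exponential in the side length from dimension three on.

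## 1. Introduction

A rhythm that drives locomotion must persist through disturbances and yet end on command. Central pattern generators, and the robot controllers modeled on them, obtain persistence by coupling many oscillators (Ijspeert, 2008). Rhythmic DMPs use such oscillators as a source of phase for movement (Ijspeert et al., 2013).

Wensing and Slotine (2017) showed that the command to stop can be delivered at a single node. A contracting vector field added to one oscillator makes the whole network contracting, provided that both this field and the coupling are sufficiently strong. They used the method to stop and restart four Andronov-Hopf oscillators driving a quadruped. Their analysis does not say how much strength is needed in a large network, or whether a different controller could manage with much less.

Pinning control gives similar sufficient conditions (Chen et al., 2007). The grounded Laplacian eigenvalue behind them has been studied closely (Pirani and Sundaram, 2016; Liu et al., 2018), but its failure to be large only rules out one stability certificate. Lower bounds against all inputs are known for linear networks, where control energy can grow exponentially with size (Pasqualetti et al., 2014). For limit-cycle oscillators, Skardal and Arenas (2016) design feedback around a target equilibrium. Rajabi et al. (2026) find numerically that optimal control of two oscillators can leave the cycle altogether. A general lower bound therefore cannot rely on linearization or phase reduction.

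This paper provides such a bound for identical Andronov-Hopf oscillators with symmetric scalar gains, under the synchronization condition assumed by Wensing and Slotine. It has three main consequences.

- If the actuated oscillators stay within twice the radius of their cycle, the coupling required by the original method is necessary up to a constant factor (Corollary 1).
- Without that restriction, a constant push is optimal up to constant factors in force and coupling, on every graph (Theorem 3).
- One node can stop the network at any coupling strength, but the force can be doubly exponential in distance. Upper and lower bounds of matching form are proved for expanders and lattices (Theorems 4 and 5). On degree-three expanders with fixed gain, every controller needs force at least $\exp(cN^{\log_2 3})$.

Two earlier ideas guide the proofs. First, responses along chains of critical Hopf oscillators follow iterated cube roots (Rink and Sanders, 2013; Hayton et al., 2018). Second, superlinear absorption in a partial differential equation limits the influence of a source (Keller, 1957; Osserman, 1957). This obstructs controllability (Fernández-Cara and Zuazua, 2000) and can make point singularities removable (Brezis and Véron, 1980; Baras and Pierre, 1984). The new step is a two-sided reduction of the oscillator control problem to a scalar absorption equation, with constants independent of the graph.

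Section 2 states the model. Section 3 analyzes constant inputs, and Section 4 treats arbitrary controllers. Section 5 computes the force on specific networks, and Section 6 discusses the scope of the results.

## 2. Networks of Rhythmic Primitives

### 2.1 Coupled Canonical Systems

Identify the plane with $\mathbb C$ and normalize time and amplitude. The canonical systems of $N\ge2$ rhythmic DMPs then follow

$$
\dot z_j=f(z_j)-(Lz)_j+u_j(t),\qquad f(z)=(1+i\omega-|z|^2)z, \tag{1}
$$

where $\omega>0$ and $(Lz)_j=\sum_l k_{jl}(z_j-z_l)$. The gains $k_{jl}=k_{lj}\ge0$ define a connected graph. Inputs are measurable and locally bounded. The phase offsets of a gait can be removed by rotating each $z_j$, which leaves $|u_j|$ unchanged.

The symmetric part of the Jacobian of $f$ has eigenvalues $1-|z|^2$ and $1-3|z|^2$. The synchronization condition of Wang and Slotine (2005) thus reads $\lambda_2>1$, where $\lambda_2$ is the second smallest eigenvalue of $L$. We use it with a margin:

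$$
\lambda_2\ge1+\delta,\qquad 0<\delta\le1. \tag{2}
$$

### 2.2 Stopping and Inhibition

**Definition 1.** An input *stops* the network if the solution from the synchronized state $z(0)=\mathbf 1$ converges as $t\to\infty$. It has *budget* $b\in[0,\infty)^N$ if $|u_j(t)|\le b_j$ for all $j$ and $t$. For a nonempty set $S$ of actuated nodes, $U^*$ is the infimum of the forces $U$ such that some input with budget $U\mathbf 1_S$ stops the network.

Any feedback law produces a signal $u(t)$ along this solution. Lower bounds on $U^*$ therefore cover switched, dynamic and full-state feedback, with any resting point and no time limit. The upper bounds will establish a stronger property.

**Definition 2.** A budget $b$ *inhibits* the network if, under the constant input $u\equiv b$, every solution enters by time $1$ a fixed compact, convex, forward invariant set on which (1) is contracting in the identity metric.

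All solutions of an inhibited network converge exponentially to one equilibrium (Lohmiller and Slotine, 1998).

## 3. Contraction Analysis of a Constant Push

### 3.1 Preliminaries

Products, powers and inequalities of vectors are taken entrywise. Write $x_+=\max(x,0)$ and $\langle p\rangle=N^{-1}\sum_jp_j$, and let $\|p\|$ be the Euclidean norm. Set

$$
E(p,w)=\operatorname{Re}\sum_j(Lp)_j\overline{w_j}=\sum_{j<l}k_{jl}\operatorname{Re}\big[(p_j-p_l)\overline{(w_j-w_l)}\big].
$$

The definition of $\lambda_2$ gives

$$
E(p,p)\ge\lambda_2\big(\|p\|^2-N|\langle p\rangle|^2\big). \tag{3}
$$

By Cauchy-Schwarz, it follows that

$$
E(p,p)\ge\epsilon\lambda_2\|p\|^2\quad\text{if $p$ vanishes on at least $\epsilon N$ nodes.} \tag{4}
$$

For $z,w\in\mathbb C$, direct expansion gives

$$
\operatorname{Re}\big[(|z|^2z-|w|^2w)\overline{(z-w)}\big]=\tfrac12(|z|^2+|w|^2)|z-w|^2+\tfrac12(|z|^2-|w|^2)^2. \tag{5}
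$$

The following constants depend only on $\omega$ and $\delta$:

$$
\gamma=\sqrt{1+\omega^2},\quad \kappa=\sqrt{6\gamma},\quad \eta=\frac\delta8,\quad A=\kappa+\eta^{-1/2},\quad \theta_0=\frac{\delta^{3/2}\min(1,\omega)}{2000}.
$$

### 3.2 The Profile of a Budget

**Definition 3.** The *profile* of a budget $b$ is the real solution $a$ of

$$
La+a^3=b. \tag{6}
$$

Its *reach* is $\theta=\langle\min(a,1)^3\rangle$.

The profile exists and is unique, since (6) characterizes the minimizer of the strictly convex, coercive function $\frac12E(a,a)+\sum_j(a_j^4/4-b_ja_j)$. Intuitively, the force $b$ diffuses through the graph and node $j$ absorbs an amount $a_j^3$. The reach counts at most one unit per node, so force absorbed by a few very large amplitudes contributes little.

**Lemma 1.** *Let $p,w$ be real vectors with $(Lp+p^3)_j\le(Lw+w^3)_j$ whenever $p_j>w_j$. Then $p\le w$.*

**Proof.** At a positive maximum of $p-w$, we would have $(L(p-w))_j\ge0$ and $p_j^3>w_j^3$. ∎

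Comparing with constant vectors, and summing (6) over the nodes, gives

$$
0\le a\le(\max_jb_j)^{1/3},\qquad \theta\le\langle a^3\rangle=\langle b\rangle. \tag{7}
$$

### 3.3 A Contraction Region

Under a constant input, the oscillators approach the profile to within a distance independent of both the graph and the input.

**Theorem 1.** *Under $u\equiv b$, the set $\mathcal C=\{z:|z_j-a_j|\le\kappa\text{ for all }j\}$ is forward invariant, and every solution enters it by time $1$. The budget $b$ inhibits the network if either*

*(a) $a_j\ge\kappa+2$ at every node, or*

*(b) condition (2) holds and fewer than $\eta N$ nodes have $a_j\le A$.*

**Proof.** The error $e=z-a$ satisfies

$$
\dot e_j=(1+i\omega)z_j-(|z_j|^2z_j-a_j^3)-(Le)_j.
$$

Suppose that $M=\max_l|e_l|\ge\kappa$ is attained at $j$. Then $\operatorname{Re}[\overline{e_j}(Le)_j]\ge0$. Put $\sigma=(|z_j|^2+a_j^2)^{1/2}$, so that $\sigma\ge M/\sqrt2$ and $\sigma M\ge4\gamma$. By (5),

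$$
\frac{d}{dt}|e_j|\le\gamma\sigma-\tfrac12\sigma^2M\le-\tfrac14\sigma^2M\le-\tfrac18M^3.
$$

Thus the upper Dini derivative of $M$ is at most $-M^3/8$ while $M\ge\kappa$. This proves invariance, and entry by time $4/\kappa^2<1$.

On $\mathcal C$ we have $|z_j|\ge(a_j-\kappa)_+$. The network is therefore contracting there if

$$
L+\operatorname{diag}\big((a-\kappa)_+^2\big)\succ I. \tag{8}
$$

This is immediate in case (a). In case (b), let $P=\{j:a_j\le A\}$. If (8) fails, some real unit vector $p$ satisfies $E(p,p)+\eta^{-1}\sum_{j\notin P}p_j^2\le1$. By (2) and (3),

$$
N\langle p\rangle^2\ge\frac{\delta}{1+\delta}\ge4\eta.
$$

However, Cauchy-Schwarz on $P$ and on its complement gives $\sqrt N|\langle p\rangle|\le\sqrt{|P|/N}+\sqrt\eta<2\sqrt\eta$, a contradiction. ∎

## 4. Limits of Sparse Inhibition

### 4.1 A Lower Bound for All Controllers

When the reach is small, the profile identifies a weighted mean of the oscillators that keeps rotating under every admissible input.

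**Theorem 2.** *Assume (2), and let $b$ have profile $a$ and reach $\theta\le\theta_0$. Let $z$ solve (1) from $z(0)=\mathbf 1$. Suppose that each node satisfies at least one of the following:*

*(i) $|u_j(t)|\le b_j$ for all $t$;*

*(ii) $a_j\ge1$ and $|z_j(t)|\le1+a_j$ for all $t$.*

*Put $g=(1-a)_+^2$ and $\xi=\langle gz\rangle/\langle g\rangle$. Then $|\xi(t)|\ge1/2$ for all $t$, and $\frac{d}{dt}\arg\xi\ge\omega/2$ almost everywhere. In particular, no input with budget $b$ stops the network.*

**Proof.** See Appendix A.1. ∎

### 4.2 Near Optimality of a Constant Push

Theorem 1 needs a profile that is large at most nodes, while Theorem 2 needs one that is small at most nodes. The next lemma connects the two.

**Lemma 2.** *Let $T=\sqrt{\eta\lambda_2/6}$ and $s>0$. If at least $\eta N$ nodes have $a_j\le s$, then $\langle\min(a,T)^3\rangle\le20s^3$.*

**Proof.** Put $v=\min((a-s)_+,T)$ and $w=1-v^2/T^2$, so that $0\le w\le1$. Multiplying (6) by $w$ and summing gives

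$$
E(a,v^2)=T^2\sum_j(a_j^3-b_j)w_j\le T^2\sum_j(4s^3+4v_j^3).
$$

The inequality uses $a_j\le s+v_j$ wherever $w_j>0$.

For $x,y\ge0$, Cauchy-Schwarz applied to $\int_y^x\sqrt t\,dt$ gives the Stroock-Varopoulos inequality

$$
(x-y)(x^2-y^2)\ge\tfrac89(x^{3/2}-y^{3/2})^2.
$$

Since $v$ is a nondecreasing 1-Lipschitz function of $a$, this and (4) give

$$
E(a,v^2)\ge E(v,v^2)\ge\tfrac89E(v^{3/2},v^{3/2})\ge\tfrac89\eta\lambda_2\sum_jv_j^3\ge5T^2\sum_jv_j^3.
$$

Hence $\langle v^3\rangle\le4s^3$. The result follows from $\min(a,T)^3\le(s+v)^3\le4s^3+4v^3$. ∎

**Theorem 3.** *There is a constant $K=K(\omega,\delta)$ with the following property. If $L$ satisfies (2) and some input with budget $b$ stops the network, then the budget $K^3b$ inhibits the network with Laplacian $K^2L$.*

**Proof.** Theorem 2 gives $\theta>\theta_0$. Let $T_0=\sqrt{\eta/6}\le\min(T,1)$, and define $s$ by $20s^3=T_0^3\theta_0$. Then

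$$
\langle\min(a,T)^3\rangle\ge T_0^3\theta>20s^3.
$$

By Lemma 2, fewer than $\eta N$ nodes have $a_j\le s$. Take $K=A/s>1$. The Laplacian $K^2L$ satisfies (2), and its profile for the budget $K^3b$ is $Ka$. Theorem 1(b) applies. ∎

### 4.3 Inhibition Near the Limit Cycle

Let $S$ be a nonempty proper subset of the nodes. Let $\lambda_S$ be the smallest eigenvalue of $L$ after deleting the rows and columns in $S$.

The inhibitor of Wensing and Slotine, kept switched on, is $u_j=k_{\rm inh}(1-z_j)$ for $j\in S$. It leaves the set $\max_j|z_j|\le1$ invariant. The smallest eigenvalue of $L+k_{\rm inh}\operatorname{diag}(\mathbf 1_S)$ tends to $\lambda_S$ as $k_{\rm inh}\to\infty$. Their argument therefore gives contraction for large $k_{\rm inh}$ whenever $\lambda_S>1$. At comparable amplitudes, this requirement can be improved by at most a constant factor.

**Corollary 1.** *Assume (2). If an input supported on $S$, of any size, stops the network while keeping $|z_j(t)|\le2$ for all $j\in S$ and all $t$, then $\lambda_S>\theta_0/8$.*

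**Proof.** Suppose $\lambda_S\le\theta_0/8$. Let $a$ minimize $\frac12E(a,a)+\frac14\sum_ja_j^4$ subject to $a=1$ on $S$. Then $b=La+a^3$ vanishes off $S$. Lemma 1 gives $0\le a\le1$, so $b\ge0$. Thus $a$ is the profile of $b$, with reach $\theta=\langle a^3\rangle$.

Let $\psi\ge0$ be an eigenvector for $\lambda_S$, extended by zero on $S$ and normalized by $\langle\psi^2\rangle=1$. Then

$$
\langle\psi a^3\rangle=\langle\psi L(1-a)\rangle=\lambda_S\langle\psi(1-a)\rangle\le\lambda_S.
$$

By (3), $\langle(\psi-\langle\psi\rangle)^2\rangle\le\lambda_S$, and so $\langle\psi\rangle\ge1/2$. Cauchy-Schwarz and $a^6\le a^3$ now give

$$
\theta/2\le\langle\psi\rangle\langle a^3\rangle\le\lambda_S+\sqrt{\lambda_S\theta}\le2\lambda_S+\theta/4.
$$

Hence $\theta\le8\lambda_S\le\theta_0$. Theorem 2 applies, with (ii) on $S$ and (i) elsewhere, so the network does not stop. ∎

## 5. Force Laws for Sparse Networks

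Suppose now that every edge has the same gain $k$ and that all degrees are at most $\Delta$. Put $q=\sqrt{2k\Delta}$, so that $q^2\ge\lambda_2$. Let $\rho_j$ be the graph distance from $j$ to $S$, and let $B_r=\{j:\rho_j\le r\}$. Throughout this section, $a$ is the profile of $b=U\mathbf 1_S$.

### 5.1 Propagation by Cube Roots

**Lemma 3.** *Let $r\ge0$ be an integer and let $x\ge1$.*

*(a) If $U\le q^3\,2^{3^{r+1}}$, then $a_j\le2q$ whenever $\rho_j\ge r$.*

*(b) If $U\ge q^3(4\Delta x)^{3^{r+1}}$, then $a_j\ge xq$ whenever $\rho_j\le r$.*

**Proof.** Put $\alpha=a/q$. In case (a), (7) gives $\alpha\le2^{3^r}$. For $j\notin S$, (6) gives $\alpha_j^3\le\max_{l\sim j}\alpha_l$. By induction on $\tau=0,\dots,r$, we have $\alpha_j\le2^{3^{r-\tau}}$ whenever $\rho_j\ge\tau$.

For (b), equation (6) gives, for every neighbor $l$ of $j$,

$$
\alpha_j^3+\alpha_j\ge\frac{b_j}{q^3}+\frac{\alpha_l}{2\Delta}. \tag{9}
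$$

Let $x_\tau=(4\Delta x)^{3^\tau}/(4\Delta)\ge1$. Then $x_0=x$ and $x_{\tau+1}\ge4\Delta x_\tau^3$. If the right side of (9) is at least $2x_\tau^3$, then $\alpha_j\ge x_\tau$. This gives $\alpha\ge x_r$ on $S$, and then $\alpha_j\ge x_{r-\rho_j}$ on $B_r$ by induction along shortest paths. ∎

Combining part (b) with Theorem 1(a) removes the need for strong coupling. Condition (2) is not used here.

**Corollary 2.** *Let $k>0$, and let $S$ be a single node with $D=\max_j\rho_j$. Put $x=\max(1,(\kappa+2)/q)$. Every constant force $U\ge q^3(4\Delta x)^{3^{D+1}}$ at that node inhibits the network.*

The next two theorems show that doubly exponential growth cannot in general be avoided.

### 5.2 Expanders

**Theorem 4.** *Assume (2), and suppose that the unweighted graph has spectral gap at least $\nu>0$, so that $\lambda_2\ge\nu k$. Let $m=|S|$ and*

$$
h=\min\{r\ge0:\ |B_r|\ge N/q^3\}.
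$$

*There are $c,C>0$, depending only on $\omega,\delta,\Delta,\nu$, such that*

$$
c\,\frac Nm\exp(c\,3^h)\ \le\ U^*\ \le\ \frac Nm\exp(C\,3^h).
$$

*The upper bound is attained by an inhibiting constant input, with no change in coupling.*

**Proof.** Since $q^2\ge1+\delta$, the radius $h$ exists. Put $\beta=\eta\nu/\Delta$. Since $\nu\le2\Delta$, we have $\beta<1$. Applying (4) to the indicator of $B_r$ gives

$$
|B_{r+1}|\ge(1+\beta)|B_r|\quad\text{whenever }|B_r|\le(1-\eta)N. \tag{10}
$$

This applies to all $r<h$, because $q^{-3}\le(1+\delta)^{-1}\le1-\eta$.

*Lower bound.* Theorem 2 and (7) give

$$
U^*\ge\theta_0N/m. \tag{11}
$$

Choose an integer $r_0$ with $2(1+\beta)^{-r_0}\le\theta_0$. Suppose $h>r_0$, and set $r=h-1-r_0$ and $U=q^3\,2^{3^{r+1}}$. By (10), $|B_r|\le\theta_0N/(2q^3)$.

At most $\Delta|B_r|$ edges leave $B_r$. By Lemma 3(a), their inner endpoints have $a_l\le2q$. Summing (6) outside $B_r$ therefore gives

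$$
\sum_{j\notin B_r}a_j^3\le k\Delta|B_r|\cdot2q=q^3|B_r|.
$$

Hence $\theta N\le(1+q^3)|B_r|\le\theta_0N$. Since $N/q^3\le|B_h|\le m(\Delta+1)^h$, Theorem 2 yields

$$
U^*\ge q^3\,2^{3^{h-r_0}}\ge\frac Nm(\Delta+1)^{-h}\,2^{3^{h-r_0}}.
$$

This proves the lower bound when $h$ exceeds a constant. Inequality (11) covers the remaining values.

*Upper bound.* The threshold in Lemma 2 satisfies $T^2\ge\beta q^2/12$. If a profile fails the test in Theorem 1(b), Lemma 2 with $s=A$ thus gives

$$
\sum_j\min(a_j,q)^3\le C_1N,\qquad C_1=20A^3(12/\beta)^{3/2}. \tag{12}
$$

If $mq^3\ge2C_1N$, take $U=2C_1N/m\le q^3$. By (7), $a\le q$ and $\sum_ja_j^3=2C_1N$. This violates (12), so the budget inhibits.

Otherwise, choose an integer $r_1$ with $(1+\beta)^{r_1}>C_1$. Set $r=h+r_1$ and $U=q^3(4\Delta A)^{3^{r+1}}$. Lemma 3(b) gives $a\ge Aq>\max(A,q)$ on $B_r$. If the test failed, then $|B_r|\le(1-\eta)N$. Iterating (10) from $h$ would give $|B_r|>C_1N/q^3$, again violating (12). The budget therefore inhibits, and $q^3<2C_1N/m$ gives the stated bound. ∎

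Consider one actuator on a family of expanders, with $\omega,\delta,\nu$ and $\Delta\ge3$ fixed. There are three regimes.

1. Stopping at amplitude at most $2$ is possible once $k>N/\nu$, and it requires $k=\Omega(N)$. This follows from Section 4.3 and $\nu k/N\le\lambda_S\le k\Delta/(N-1)$. These two estimates come from (4) and the test vector $\mathbf 1-\mathbf 1_S$.
2. With unrestricted amplitude, $U^*=O(N)$ exactly when $h=O(1)$, that is, when $k=\Omega(N^{2/3})$.
3. For smaller gains satisfying (2), the estimate $|B_h|\le3(\Delta-1)^h$ gives
$$
U^*\ge cN\exp\Big(c\,(N/k^{3/2})^{\log3/\log(\Delta-1)}\Big),
$$
after decreasing $c$. For degree three and fixed gain, the exponent has order $N^{\log_23}$, where $\log_23\approx1.58$.

**Remark 1.** The obstruction also applies to the state. Suppose $h>r_0$ and put $U=q^3\,2^{3^{h-r_0}}$. Inequality (9) gives $a_j\ge(U/2)^{1/3}\ge1$ on $S$. By alternative (ii) of Theorem 2, any stopping input supported on $S$ must drive some actuated oscillator beyond amplitude $(U/2)^{1/3}$. This includes short pulses of arbitrary height.

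### 5.3 Periodic Lattices

Consider the nearest-neighbor torus $(\mathbb Z/n\mathbb Z)^d$, with $n\ge3$, $N=n^d$ and gain $k=\mu n^2$. Its Laplacian eigenvalues, indexed by integer vectors $\zeta\in(-n/2,n/2]^d$, are

$$
\Lambda_\zeta=4k\sum_{\tau=1}^d\sin^2(\pi\zeta_\tau/n)\ge16\mu|\zeta|^2. \tag{13}
$$

Thus $n^2$ is the scale of gain required by (2), and (2) holds with $\delta=1$ when $\mu\ge1/8$.

**Theorem 5.** *Let one node of this torus be actuated, fix $\mu\ge1/8$, and take $\delta=1$.*

*(a) If $d\le2$ and $\mu$ exceeds a constant depending only on $\omega$, then $\theta_0N\le U^*\le27A^3N$.*

*(b) If $d\ge3$, there are $c,C>0$ depending only on $d,\mu,\omega$ such that, for all sufficiently large $n$,*

$$
\exp(e^{cn})\le U^*\le\exp(e^{Cn}).
$$

*Both upper bounds are attained by inhibiting constant inputs.*

**Proof.** See Appendix A.2. ∎

## 6. Discussion

The cubic term of the Andronov-Hopf oscillator plays two roles. It makes large amplitudes contracting, which lets a constant push inhibit the network. It also absorbs that push near its source. Equation (6) measures the balance between these effects, and solving it is a convex problem. A designer can therefore test a placement of actuators without first choosing a controller.

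On expanders, Theorem 4 shows that $mk^{3/2}=\Omega(N)$ keeps the force per actuator at order $N/m$. Adding actuators or raising the gain is thus far cheaper than compensating with force. The constant push does displace the resting state far from the cycle near the actuators. A DMP using it would need to saturate the canonical state before passing it to the transformation systems.

All results concern identical oscillators of the form (1) with symmetric scalar gains, and the lower bounds also require (2). Directed graphs, matrix gains and amplitude-dependent frequencies are not covered. The constants have not been optimized. Theorem 3 increases the coupling by a constant factor, and it makes no claim that constant inputs are optimal on every graph at exactly the same coupling.

## Appendix A. Selected Proofs

### A.1 Proof of Theorem 2

We show that $\xi$ behaves as a single oscillator under a small disturbance. Put $\chi=(1-a)_+$, so that $g=\chi^2$. Since $1-\chi=\min(a,1)$,

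$$
\langle(1-\chi)^2\rangle\le\theta^{2/3}\le\delta/4,\qquad \langle g\rangle\ge(1-\theta^{1/3})^2\ge1/2. \tag{A.1}
$$

**Step 1: amplitudes.** Suppose that $\max_l(|z_l|-a_l)>1$ is attained at $j$. This node does not satisfy (ii), so it satisfies (i). Also $(L|z|)_j\ge(La)_j=b_j-a_j^3$. For almost every such time,

$$
\frac d{dt}|z_j|\le|z_j|-|z_j|^3-(L|z|)_j+b_j\le a_j^3-(|z_j|-1)|z_j|(|z_j|+1)<0.
$$

The maximum is locally Lipschitz in time and starts at or below $1$. Therefore

$$
|z_j(t)|\le1+a_j\quad\text{for all }j,t. \tag{A.2}
$$

Every node with $g_j>0$ has $a_j<1$, and hence $|z_j|\le2$ and $|u_j|\le b_j$. In particular, $|\xi|\le2$.

**Step 2: two static estimates.** Multiply (6) by $\chi$ and sum. Since $\chi$ is a nonincreasing function of $a$,

$$
\sum_{j<l}k_{jl}|a_j-a_l||\chi_j-\chi_l|+\sum_j\chi_jb_j=\sum_j\chi_ja_j^3\le\theta N. \tag{A.3}
$$

Convexity of $(1-a)_+^2$ gives $g_j-g_l\le2\chi_j(a_l-a_j)$. Hence

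$$
(Lg)_j\le-2\chi_j(La)_j\le2\chi_ja_j^3.
$$

Symmetry of $L$ and $L\mathbf 1=0$ give

$$
\sum_j(1+a_j)(Lg)_j=\sum_jg_j(b_j-a_j^3)\ge-\theta N.
$$

Using $|x|=2x_+-x$, we conclude that

$$
\sum_j(1+a_j)|(Lg)_j|\le4\sum_j(1-a_j^2)_+a_j^3+\theta N\le5\theta N. \tag{A.4}
$$

**Step 3: weighted synchronization.** Put $e_j=z_j-\xi$ and $V=\sum_jg_j|e_j|^2$. Then $\sum_jg_je_j=0$ and $|e_j|\le3+a_j$. The first fact lets us replace $\dot\xi$ by $f(\xi)$ in $\dot V$. With (5), this gives

$$
\begin{aligned}
\tfrac12\dot V&=\operatorname{Re}\sum_jg_j\overline{e_j}\big(f(z_j)-f(\xi)-(Le)_j+u_j\big)\\
&\le V-E(e,ge)+4\sum_j\chi_jb_j.
\end{aligned}
$$

Expanding edge by edge gives the standard localization identity

$$
E(e,ge)=E(\chi e,\chi e)-\sum_{j<l}k_{jl}(\chi_j-\chi_l)^2\operatorname{Re}(e_j\overline{e_l}).
$$

If $\chi_j\ne\chi_l$, then $\min(a_j,a_l)<1$, so $|e_j||e_l|\le4(4+|a_j-a_l|)$. Also $|\chi_j-\chi_l|\le\min(1,|a_j-a_l|)$. Consequently,

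$$
(\chi_j-\chi_l)^2|e_j||e_l|\le20\,|\chi_j-\chi_l||a_j-a_l|.
$$

By (A.3),

$$
\tfrac12\dot V\le V-E(\chi e,\chi e)+20\theta N.
$$

The vector $p=\chi e$ satisfies $\|p\|^2=V$ and $\langle\chi p\rangle=0$. Thus (A.1) gives

$$
N|\langle p\rangle|^2=N|\langle(1-\chi)p\rangle|^2\le\delta V/4.
$$

By (2) and (3), $E(p,p)\ge(1+\delta)(1-\delta/4)V\ge(1+\delta/2)V$. It follows that $\dot V\le-\delta V+40\theta N$. Since $V(0)=0$,

$$
V(t)\le40\theta N/\delta\quad\text{for all }t. \tag{A.5}
$$

**Step 4: motion of the mean.** By symmetry of $L$,

$$
\Big(\sum_jg_j\Big)\big(\dot\xi-f(\xi)\big)=\sum_jg_j\big(f(z_j)-f(\xi)\big)-\sum_j(Lg)_jz_j+\sum_jg_ju_j.
$$

The second derivative of $f$ at $z$ in the direction $e$ has modulus at most $6|z||e|^2$. On the disc of radius $2$, Taylor's theorem therefore gives

$$
|f(z_j)-f(\xi)-Df(\xi)e_j|\le6|e_j|^2.
$$

The linear terms cancel because $\sum_jg_je_j=0$, so the first sum has modulus at most $6V$. The second has modulus at most $5\theta N$ by (A.2) and (A.4). The third has modulus at most $\theta N$ by (A.3). With (A.1) and (A.5), we obtain

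$$
|\dot\xi-f(\xi)|\le\frac2N(6V+6\theta N)\le\frac{492\,\theta}{\delta}\le\frac{\min(1,\omega)}4.
$$

For $0.4\le|\xi|\le0.5$, the radial component of $f(\xi)$ exceeds $1/4$, so $|\xi|$ increases. Since $\xi(0)=1$, we have $|\xi|\ge1/2$ for all time. Finally,

$$
\frac d{dt}\arg\xi\ge\omega-\frac{\omega/4}{|\xi|}\ge\frac\omega2.
$$

Thus $\xi$ does not converge, and neither does $z$. ∎

### A.2 Proof of Theorem 5

Place the actuator at the origin.

**Dimensions one and two.** The lower bound follows from Theorem 2 and (7). For the upper bound, take $U=27A^3N$ and write $\|p\|_3=\langle|p|^3\rangle^{1/3}$. By (6) and (7), $\|a\|_3=3A$ and $\langle|La|\rangle\le54A^3$. Fourier inversion gives

$$
a_j-\langle a\rangle=\frac1N\sum_lG_{j-l}(La)_l,\qquad G_j=\sum_{\zeta\ne0}\frac{e^{2\pi i\zeta\cdot j/n}}{\Lambda_\zeta}.
$$

The Hausdorff-Young inequality states that $\|G\|_3\le(\sum_{\zeta\ne0}\Lambda_\zeta^{-3/2})^{2/3}$. The triangle inequality and (13) therefore yield

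$$
\|a-\langle a\rangle\|_3\le\frac{54A^3}{16\mu}\Big(\sum_{\zeta\in\mathbb Z^d\setminus\{0\}}|\zeta|^{-3}\Big)^{2/3}.
$$

The series converges for $d\le2$. For large $\mu$, the right side is less than $\eta^{1/3}A$. Then $\langle a\rangle\ge2A$, and Markov's inequality shows that fewer than $\eta N$ nodes have $a_j\le A$. Theorem 1(b) applies.

**Dimensions three and higher.** The upper bound follows from Corollary 2, since $D\le dn/2$ and $q=2\sqrt{d\mu}\,n$. For the lower bound, we adapt the test-function method for removable singularities (Baras and Pierre, 1984).

Fix a smooth $\Phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $R\ge1$, define

$$
\phi(x)=\Phi\big(R^{-1}\log(1/|x|)\big),\qquad \phi(0)=0,
$$

on the unit torus $[-\frac12,\frac12)^d$. This function is smooth, vanishes for $|x|\le e^{-2R}$, and equals $1$ for $|x|\ge e^{-R}$. With $\nabla^2$ denoting the continuum Laplacian,

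$$
\nabla^2(\phi^3)=\phi H,\qquad H=3\phi\nabla^2\phi+6|\nabla\phi|^2.
$$

The function $H$ is supported in $e^{-2R}\le|x|\le e^{-R}$, where $|H|=O(R^{-1}|x|^{-2})$. Since $d\ge3$,

$$
\int|H|^{3/2}\,dx=O\Big(R^{-3/2}\int_{e^{-2R}}^{e^{-R}}t^{d-4}\,dt\Big)=O(R^{-1/2}).
$$

Also $\int(1-\phi^3)\,dx=O(e^{-dR})$. We can therefore fix $R$, independently of $n$, so that

$$
\int\big[(\mu|H|)^{3/2}+1-\phi^3\big]\,dx\le\theta_0/2. \tag{A.6}
$$

For large $n$, let $r=\lfloor e^{-2R}n\rfloor-1$ and $U=q^3\,2^{3^{r+1}}$. Sample $\phi$ and $H$ at the points $j/n$, and put $\psi=\phi^3$. Taylor expansion gives $L\psi=-\mu\phi H+O(n^{-2})$ uniformly.

Graph distance from the origin is at least Euclidean distance, so $(L\psi)_j=0$ unless $\rho_j\ge r$. At nodes with $\rho_j\ge r$, Lemma 3(a) gives $a_j\le2q=O(n)$. Multiply (6) by $\psi$, which vanishes at the actuator. Young's inequality gives

$$
\begin{aligned}
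\langle a^3\psi\rangle=-\langle aL\psi\rangle&\le\langle a\phi\,\mu|H|\rangle+O(n^{-1})\\
&\le\tfrac13\langle a^3\psi\rangle+\tfrac23\langle(\mu|H|)^{3/2}\rangle+O(n^{-1}).
\end{aligned}
$$

Consequently,

$$
\theta\le\langle a^3\psi\rangle+\langle1-\psi\rangle\le\big\langle(\mu|H|)^{3/2}+1-\phi^3\big\rangle+O(n^{-1}).
$$

The last average is a Riemann sum for the integral in (A.6). Thus $\theta\le\theta_0$ for all large $n$, and Theorem 2 gives

$$
U^*\ge q^3\,2^{3^{\lfloor e^{-2R}n\rfloor}}\ge\exp(e^{cn})
$$

for some $c>0$ and all large $n$. ∎
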